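\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\V}{{\cal V}}
\newcommand{\RA}{R_{\cal A}}
\newcommand{\AKW}{{\cal R}_{\rm AKW}}
\newcommand{\Lk}{\Delta_{\cal A}^{(n)}(R_{\cal A},\Phi^{(n)}|P)}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\rm E}}
\newcommand{\bZ}{{\bf Z}}

\begin{document}

\title{The Minimax Leakage of Universal Shannon Ciphers under Noisy Side Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama and Santoso studied Shannon ciphers that are to be secure for every memoryless key and side channel, against an adversary who stores a rate-limited function of the channel output. We determine the cost of extending this universality to stationary key--observation pairs with memory. Memory is measured by the excess of the single-letter equivocation of the key over its equivocation rate. We consider pairs with an exponential margin: the channel is noisy, and the stored information does not allow list decoding of the key at the ciphertext rate $R$. A known pair of this kind admits exponentially small leakage. Now let the pair be unknown, with key alphabet $\X$ and memory at most $\delta<\log|\X|-R$. As the block length grows and then the margin shrinks, the minimax leakage per block of deterministic ciphers tends to $\Gamma(\delta)$, the supremum of the capacities of channels whose rows have total divergence at most $\delta$ from a common distribution. We give $\Gamma$ in closed form for $\delta\le 2\log 2$. Its slope at zero is $1/(\e\log 2)$. The lower bound needs only constant storage. Additive ciphers, including the affine scheme of Oohama and Santoso, have worst-case leakage at least $\delta$, which is at least $1.88$ times the optimum. The upper bound is attained by one nonconstructive sequence of ciphers, whose leakage vanishes for every fixed pair with a margin. No sequence of ciphers makes the leakage vanish for all such pairs at a prescribed speed.
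\end{abstract}

\section{Introduction}

We consider how far the universality of source encryption under side-channel attacks can be extended. The model was introduced by Santoso and Oohama \cite{SO19} for the one-time pad, and by Oohama and Santoso \cite{OS22} for general ciphers. An adversary observes the key through a channel and stores a rate-limited function of the output, as in \cite{WO12}. The leakage is the mutual information between plaintext and ciphertext given the stored value, maximized over plaintext distributions and not divided by the block length.

In \cite{OS23}, Oohama and Santoso seek one cipher whose leakage decays exponentially whatever the key distribution and the channel are. Their key and channel are memoryless. A physical device, however, may emit signals that depend on many key symbols at once. If such dependence goes unnoticed and is worth $\delta$ nats per symbol, the designer has overestimated the secrecy of a key of length $n$ by about $n\delta$ nats. We ask how much of this must reach the plaintext.

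We answer the question for deterministic ciphers and stationary pairs that have an exponential margin (Definition \ref{def:margin}). For $\delta<\log|\X|-R$, the asymptotic minimax leakage of the whole block is a constant $\Gamma(\delta)$ given by a single-letter formula. It does not depend on the alphabet or on the two rates. For small $\delta$,
$$
\Gamma(\delta)\sim \frac{\delta}{\e\log 2}=0.5307\ldots\times\delta .
$$
This leakage is entirely the price of universality, because each pair in the class, once known, admits exponentially small leakage. Ciphers that add a function of the key to the compressed plaintext, as that of \cite{OS23} does, cannot attain $\Gamma(\delta)$ for $\delta>0$. We also show that the exponential decay sought in \cite{OS23} cannot extend to all pairs with a margin, and neither can any other prescribed speed of decay.

\section{Problem Formulation}

\subsection{Preliminaries}

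\noindent\textit{Notation:}
Logarithms are natural, $h$ is the binary entropy function, and $[N]=\{1,\ldots,N\}$. The set $\X$ is a finite field with $q$ elements. For a two-sided sequence we write $K_i^j=K_i\cdots K_j$, $K^n=K_1^n$, and $K_{\le t}=(K_i)_{i\le t}$. The whole sequence $(Z_t)_{t\in\mathbb Z}$ is denoted by $\bZ$. The variational distance $\|P-Q\|$ is half the $\ell_1$ distance.

\noindent\textit{Channels:}
A channel $W$ with finite alphabets has rows $W_i$, mutual information $I(p,W)$, and capacity $C(W)$. For any output distribution $Q$,
\begin{equation}
\sum_i p_iD(W_i\|Q)=I(p,W)+D(pW\|Q).
\label{eq:gold}
\end{equation}
For a finite-valued random variable $A$ and a function $\rho\ge0$, Jensen's inequality gives
\begin{equation}
\E[\log\rho(A)]\le\log\sum_a\rho(a)-H(A).
\label{eq:gibbs}
\end{equation}

\noindent\textit{Lists:}
Let $\wp(A|B;t)$ be the largest value of $\Pr\{A\in{\cal L}(B)\}$ over all maps ${\cal L}$ that assign to $B$ a list of at most $t$ values of $A$.

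\subsection{Basic System Description}

\noindent\underline{\it Source coding with encryption:}
Fix $R>0$, and put $m=\lfloor nR/\log q\rfloor$ and $\Y=\X^m$. A source code consists of a surjection $\phi^{(n)}:\X^n\to\Y$ and a right inverse $\psi^{(n)}$. It decodes correctly on the set ${\cal D}^{(n)}=\psi^{(n)}(\Y)$, which has $q^m$ elements. As in \cite{OS22,OS23}, a {\it cipher} is a pair of deterministic maps $\Phi^{(n)}:\X^n\times\X^n\to\Y$ and $\Psi^{(n)}:\X^n\times\Y\to\X^n$ such that, for some source code,
$$
\Psi^{(n)}(k,\Phi^{(n)}(k,x))=\psi^{(n)}(\phi^{(n)}(x))\quad\mbox{for all keys $k$ and plaintexts $x$.}
$$
Thus every $\Phi^{(n)}(k,\cdot)$ is injective on ${\cal D}^{(n)}$, and the decoding error is that of the source code. We call a cipher {\it additive} if $\Phi^{(n)}(k,x)=f(k)\oplus\phi^{(n)}(x)$ for some function $f$. The cipher of \cite{OS23} is additive with $f$ affine.

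\noindent\underline{\it Side-channel attacks:}
A {\it pair} $P$ is the law of a stationary process $(K_t,Z_t)_{t\in\mathbb Z}$, where $K_t\in\X$ and $Z_t$ lies in a finite set that may depend on $P$. The key is $K^n$. The adversary sees the ciphertext and $M=\varphi_{\cal A}(Z^n)$, where $\varphi_{\cal A}$ takes at most $\e^{n\RA}$ values and $\RA>0$. The plaintext is independent of the process.

\subsection{Security Criterion and Problem Set Up}

\begin{definition}[Leakage \cite{OS22,OS23}]
With $C^m=\Phi^{(n)}(K^n,X^n)$, set
\begin{equation}
\Lk:=\max_{\varphi_{\cal A}}\max_{p_{X^n}}I(C^m;X^n|M).
\label{eq:leak}
\end{equation}
\end{definition}

\begin{definition}[Memory]
Put $\overline H=H(K_0|K_{\le-1},\bZ)$ and, for $\ell\ge0$,
$$
\delta_\ell(P):=H(K_0|K_{-\ell}^{-1},Z_{-\ell}^{\ell})-\overline H .
$$
\end{definition}

By martingale convergence, $\delta_\ell(P)$ decreases to zero as $\ell\to\infty$. The chain rule gives
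$$
r\overline H\le H(K^r|Z^r)\le r(\overline H+\delta_\ell(P))+2\ell\log q,
$$
so $\overline H=\lim_r H(K^r|Z^r)/r$. Hence $\delta_0(P)=H(K_0|Z_0)-\overline H$ is the error per symbol made by treating the pair as memoryless.

\begin{definition}[Margin]\label{def:margin}
A pair has {\it margin} $\kappa>0$ at $(\RA,R)$ if, for every integer $r\ge1/\kappa$ and every map $\varphi$ with at most $\e^{r\RA}$ values,
\begin{align}
\wp(K^r|K_{\le0},Z_{\le r};\e^{\kappa r})&\le\e^{-\kappa r},
\label{eq:M1}\\
\wp(K^r|\varphi(Z^r);\e^{r(R+\kappa)})&\le\e^{-\kappa r}.
\label{eq:M2}
\end{align}
\end{definition}

Condition (\ref{eq:M1}) says that the channel is noisy. Condition (\ref{eq:M2}) says that enough of the key remains secret to cover a ciphertext of rate $R$. Both become weaker as $\kappa$ decreases.

\begin{definition}[Minimax Leakage]
Let ${\cal S}(\delta,\kappa)$ be the set of pairs with margin $\kappa$ at $(\RA,R)$ and with $\delta_0(P)\le\delta$. Set
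$$
\Delta_*^{(n)}(\delta,\kappa):=\min_{(\Phi^{(n)},\Psi^{(n)})}\ \sup_{P\in{\cal S}(\delta,\kappa)}\Lk .
$$
\end{definition}

\section{Previous Results}

\subsection{Memoryless Pairs}

Let $\AKW(p_{KZ})$ be the closed set of all $(\RA,R)$ such that $\RA\ge I(Z;U)$ and $R\ge H(K|U)$ for some Markov chain $U\leftrightarrow Z\leftrightarrow K$. This is the region of Ahlswede and K\"orner \cite{AK75} and Wyner \cite{Wy75}. We use its exponential strong converse.

\begin{theorem}[Oohama \cite{Oo19}]\label{th:oo}
If $(\RA,R')\notin\AKW(p_{KZ})$, there is $F>0$ with the following property. Let $(K^r,Z^r)\sim p_{KZ}^r$. If $Z^r$ and $K^r$ are separately encoded into at most $\e^{r\RA}$ and $\e^{rR'}$ values, then any decoder recovers $K^r$ with probability at most $5\e^{-rF}$.
\end{theorem}

The main statement of \cite{OS23} is that one sequence of affine ciphers has exponentially small leakage for all memoryless pairs with $(\RA,R)\notin\AKW(p_{KZ})$.

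\begin{remark}
In (\ref{eq:leak}) the adversary chooses $\varphi_{\cal A}$ knowing the cipher. With this order of choices, the statement of \cite{OS23} cannot hold without a noise hypothesis such as (\ref{eq:M1}). Let $Z=K$ be uniform and $\RA+R<\log q$, so that $(\RA,R)\notin\AKW(p_{KZ})$. Fix $J$ plaintexts in ${\cal D}^{(n)}$. Some map $\Y\to[2J^2]$ separates their ciphertexts with probability at least $1/2$ (see Appendix \ref{ap:probe}). An adversary who stores the $J$ images obtains at least $(\log J)/2$ nats. As $J$ is arbitrary, the leakage of every sequence of ciphers tends to infinity. The proof of \cite[Proposition 2]{OS23} selects the affine map for a given $\varphi_{\cal A}$. We do not use the security theorems of \cite{OS22,OS23}.
\end{remark}

\subsection{Sources with Memory}

The closest work on unknown sources with memory concerns random number generation without an adversary. Seroussi and Weinberger \cite{SW14} treat sources of finite memory. For general stationary ergodic sources, Visweswariah, Kulkarni, and Verd\'u \cite{VKV98} obtain outputs whose divergence from uniform is $o(n)$. Garivier \cite{Ga26} recently obtained an entropy deficiency of $o(n)$ for every stationary binary source. A bound of order $o(n)$ does not control the criterion (\ref{eq:leak}).

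For the sources of Santha and Vazirani \cite{SV86}, deterministic extraction is impossible. Doron, Moshkovitz, Oh, and Zuckerman \cite{DMOZ23} showed that such sources can nevertheless be condensed to a constant entropy gap, up to a constant error. Goodman, Li, and Zuckerman \cite{GLZ24} showed that the output must essentially inherit the gap of one input block, and that this is nearly attainable. The phenomenon that a defect per symbol becomes a defect of the whole output is therefore known from these papers. Their parameter is a worst-case min-entropy gap from the uniform distribution, which is positive even for a biased memoryless source, and their upper and lower bounds differ at least by additive constants. Our parameter vanishes on every memoryless pair, and we determine the limiting constant itself. We know of no earlier exact value for this minimax problem.

\section{Main Results}

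For $\delta\ge0$, define
\begin{equation}
\Gamma(\delta):=\sup\Bigl\{C(W):\ \sum_iD(W_i\|Q)\le\delta\ \mbox{ for some }Q\Bigr\},
\label{eq:Gamma}
\end{equation}
where $W$ ranges over all channels with finite alphabets. The sum over the inputs is unweighted.

\begin{property}\label{pr:G}
$\quad$
\begin{itemize}
\item[a)] $\Gamma(\delta)\e^{\Gamma(\delta)}\le\delta$, and $\Gamma(J\log J)=\log J$ for every integer $J\ge1$.
\item[b)] $\Gamma(\delta)$ is nondecreasing, $\Gamma(\delta)/\delta$ is nonincreasing, and $\Gamma(\delta+\xi)\le\Gamma(\delta)+\xi$ for $\xi\ge0$.
\item[c)] On $(0,2\log2]$ the function $\Gamma$ is given by
$$
\Gamma\bigl(2h(a/2)-h(a)\bigr)=\log\bigl(1+\e^{-h(a)/a}\bigr),\qquad0<a\le1 .
$$
Moreover, $\Gamma(\delta)/\delta\le1/(\e\log2)$ for all $\delta>0$, with equality in the limit $\delta\to0$.
\end{itemize}
\end{property}

The proof is in Appendix \ref{ap:G}. The following theorem determines the minimax leakage.

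\begin{theorem}\label{th:main}
Let $\RA>0$, $R>0$, and $0\le\delta<\log q-R$. Then
$$
\lim_{\kappa\downarrow0}\liminf_{n\to\infty}\Delta_*^{(n)}(\delta,\kappa)
=\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\Delta_*^{(n)}(\delta,\kappa)=\Gamma(\delta).
$$
\end{theorem}

For $q\le4$, Property \ref{pr:G} part c) covers the whole range of $\delta$. Both halves of Theorem \ref{th:main} hold in stronger forms. The lower bound holds near every noisy memoryless pair for which the rates lie outside $\AKW$.

\begin{theorem}[Converse]\label{th:conv}
Let $\RA,R>0$, and let $p_{KZ}$ satisfy $H(K|Z)>0$ and $(\RA,R)\notin\AKW(p_{KZ})$. There is $\delta^*>0$ with $H(K|Z)-R\le\delta^*\le H(K|Z)$ such that, for all $\delta\in[0,\delta^*)$ and $\gamma>0$, there are $\kappa>0$, $n_0$, and a finite set $\V$ with the following property. For every $n\ge n_0$ and every cipher, some $P\in{\cal S}(\delta,\kappa)$ satisfies
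\begin{equation}
\Lk\ge\Gamma(\delta)-\gamma .
\label{eq:conv}
\end{equation}
Under $P$ the observation at time $t$ is $(Z_t,V_t)$, where the $(K_t,Z_t)$ are i.i.d.\ with law $p_{KZ}$ and $V_t\in\V$. The adversary stores only $V_n$. For additive ciphers, the same holds with $\delta$ on the right side of (\ref{eq:conv}).
\end{theorem}

The upper bound holds for ciphers that do not depend on $\delta$, $\kappa$, or $\RA$.

\begin{theorem}[Direct Part]\label{th:dir}
For $0<R<\log q$ and any sequence of source codes, there is a sequence of ciphers built on these codes with the following property. For every $\kappa>0$, every $n\ge n_0(\kappa,q,R)$, every $\RA>0$, and every pair $P$ with margin $\kappa$ at $(\RA,R)$,
$$
\Lk\le\Gamma\bigl(\delta_{\lceil n^{1/4}\rceil}(P)\bigr)+c_qn^{-1/5},
$$
where $c_q$ depends only on $q$.
\end{theorem}

The last theorem compares the speed of decay for known and unknown pairs.

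\begin{theorem}\label{th:speed}
$\quad$
\begin{itemize}
\item[a)] For each $\kappa>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every pair $P$ with margin $\kappa$ has a cipher, depending on $P$, with $\Lk\le\e^{-cn}$.
\item[b)] In the setting of Theorem \ref{th:conv}, let $0<\delta<\delta^*$. For every sequence of ciphers and every sequence $\varepsilon_n\to0$, there is one ergodic pair $P$, with a positive margin and $\delta_0(P)\le\delta$, such that $\Lk\ge\varepsilon_n$ for infinitely many $n$.
\end{itemize}
\end{theorem}

For pairs with a margin, the goals of \cite{OS23} therefore extend as follows.
\begin{itemize}
\item[1.] Reliability is unaffected, since Theorem \ref{th:dir} allows any source code, including the universal code used in \cite{OS23}.
\item[2.] One sequence of ciphers has vanishing leakage for every fixed pair, because $\delta_\ell(P)\to0$. No speed of decay can be guaranteed for all pairs.
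\item[3.] In the range of Theorem \ref{th:main}, the asymptotic worst-case leakage of additive ciphers is at least $\delta\ge(\e\log2)\Gamma(\delta)$. At $\delta=J\log J$, which lies in this range for large alphabets, it is at least $J$ times the optimum.
\end{itemize}

\begin{remark}
The ciphers of Theorem \ref{th:dir} come from random coding. We do not claim that they are efficient. For memoryless pairs we prove only the bound $c_qn^{-1/5}$ for them.
\end{remark}

\section{Proofs of the Theorems}

\subsection{Key Propositions for the Converse}

Let $\nu$ be a distribution on a finite set $\V$. We call a distribution $\Pi$ on $\V$ {\it $(\delta,b)$-close} to $\nu$ if $D(\Pi\|\nu)\le\delta$ and $\Pi(v)\le b\nu(v)$ for all $v$. The first proposition plants a channel from (\ref{eq:Gamma}) in an arbitrary cipher, using one observation of the key.

\begin{proposition}\label{pro:probe}
For $\delta\ge0$ and $\gamma>0$ there are $\V$, $\nu$, $b$, and $J$ with the following property. For every cipher with $q^m\ge J$ and every law of $K^n$, there is a channel $\Pi$ from $\X^n$ to $\V$, all of whose rows are $(\delta,b)$-close to $\nu$, such that its output $V$ on input $K^n$ satisfies
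$$
\max_{p_{X^n}}I(C^m;X^n|V)\ge\Gamma(\delta)-\gamma .
$$
\end{proposition}

The second shows that making such an observation at every time preserves a margin.

\begin{proposition}\label{pro:pert}
Let $\RA$, $R$, and $p_{KZ}$ be as in Theorem \ref{th:conv}. There is $\delta^*>0$ with $H(K|Z)-R\le\delta^*\le H(K|Z)$ such that, for each $\delta\in[0,\delta^*)$ and each $b$, some $\kappa>0$ has the following property. Let $(K_t,Z_t,V_t)$ be a stationary process with finite alphabets. Suppose that $(K_t,Z_t)\sim p_{KZ}$ is independent of the earlier triples. Suppose also that the conditional law $\Pi_t$ of $V_t$, given the earlier triples and $(K_t,Z_t)$, is almost surely $(\delta,b)$-close to a fixed $\nu$. Then the law of $(K_t,(Z_t,V_t))$ belongs to ${\cal S}(\delta,\kappa)$.
\end{proposition}

The proofs are in Appendices \ref{ap:probe} and \ref{ap:pert}. Taking $V_t$ constant shows that the memoryless pairs of Theorem \ref{th:conv} have positive margins.

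\begin{IEEEproof}[Proof of Theorem \ref{th:conv}]
Let the $(K_t,Z_t)$ be i.i.d.\ with law $p_{KZ}$, and take $\Pi$ from Proposition \ref{pro:probe}. For each $t$, draw $V_t$ from $\Pi(\cdot|K_{t-n+1}^t)$ with fresh randomness. By Proposition \ref{pro:pert}, the resulting pair lies in ${\cal S}(\delta,\kappa)$, where $\kappa$ does not depend on $n$ or on the cipher. For large $n$ we have $q^m\ge J$ and $|\V|\le\e^{n\RA}$. The choice $M=V_n$ then gives (\ref{eq:conv}).

For an additive cipher put $\alpha=\delta/\log q<1$. Let $\Pi$ output the first symbol of $f(k)$ with probability $\alpha$, and an erasure otherwise. Let $\nu$ give mass $\alpha/q$ to each symbol and mass $1-\alpha$ to the erasure. The rows of $\Pi$ are $(\delta,q)$-close to $\nu$, so Proposition \ref{pro:pert} applies again. If $X^n$ is uniform on ${\cal D}^{(n)}$, then the first symbol of $\phi^{(n)}(X^n)$ is uniform, and the adversary learns it unless $V_n$ is an erasure. The leakage is at least $\alpha\log q=\delta$.
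\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:speed} part b)]
Apply Proposition \ref{pro:probe} with $\gamma=\Gamma(\delta)/2>0$ and the i.i.d.\ key. Let $\Pi^{(n)}$ be the channel obtained at block length $n$. Choose $n_1<n_2<\cdots$ so large that $\Pi^{(n_i)}$ exists, $|\V|+1\le\e^{n_i\RA}$, and $\varepsilon_{n_i}\le2^{-i}\gamma$.

Let $B_t$ be fair bits, independent of each other and of the i.i.d.\ sequence $(K_t,Z_t)$. Put $I_t=\min\{i\ge1:B_{t-i+1}=1\}$. If $I_t=i$, draw $V_t'$ from $\Pi^{(n_i)}(\cdot|K_{t-n_i+1}^t)$. Set $V_t=(B_t,V_t')$. This process is a stationary function of an i.i.d.\ process, so it is ergodic. Proposition \ref{pro:pert} applies with the product of a fair bit and $\nu$ as the reference distribution.

At $n=n_i$ the adversary can check whether $I_n=i$, because $n_i\ge i$. It stores $V_n'$ in that case and an erasure otherwise. The event $I_n=i$ has probability $2^{-i}$ and is independent of the key. Hence the leakage is at least $2^{-i}\gamma\ge\varepsilon_n$.
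\end{IEEEproof}

\subsection{Key Propositions for the Direct Part}

We hash the end of the key to a short seed. The seed and the rest of the key then select a permutation of $\Y$. Using a later block as a seed for an earlier one is a known device \cite{NZ96,GLZ24}, as is the sampling view of extractors \cite{Zu97}. The exact constant requires two estimates that lose no constant factor. The first bounds the entropy deficiency of the seed by the memory per symbol.

\begin{proposition}\label{pro:seed}
Let $\ell=\lceil n^{1/4}\rceil$ and $L=\lceil n^{3/4}\rceil$, and let $\Sigma$ be a positive integer with $\log\Sigma\le n^{1/4}$. For all large $n$ there is $g:\X^L\to[\Sigma]$ such that, for every $\kappa>0$ with $n\ge n_1(\kappa,q)$ and every pair $P$ satisfying (\ref{eq:M1}) for all $r\ge1/\kappa$,
$$
\log\Sigma-H(g(K^L)|K_{\le0},Z_{\le L})\le\delta_\ell(P)+c_q'n^{-1/4},
$$
where $c_q'$ depends only on $q$.
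\end{proposition}

The second shows that different plaintexts must share this deficiency. This is the source of the unweighted sum in (\ref{eq:Gamma}).

\begin{proposition}\label{pro:perm}
Let $N\ge3$ and $J\ge1$ be integers, and put $\Sigma=N^{8J+3}$. Let ${\cal K}$ and $\Y$ be finite sets with $|{\cal K}|\Sigma\le\e^N$ and $|\Y|\ge N^4$. There are permutations $\pi_{k,s}$ of $\Y$, for $(k,s)\in{\cal K}\times[\Sigma]$, with the following property. For any jointly distributed $K'\in{\cal K}$, $S\in[\Sigma]$, and finite-valued $M$, put
$$
d=\log\Sigma-H(S|K',M),\qquad
\xi=(1+\log|\Y|)\bigl[\wp(K'|M;N^4|\Y|)+1/N\bigr].
$$
Then every $X\in\Y$ independent of $(K',S,M)$ satisfies
$$
I(\pi_{K',S}(X);X|M)\le\Gamma(d)+2d/J+15J\xi .
$$
\end{proposition}

The proofs are in Appendices \ref{ap:seed} and \ref{ap:perm}.

\begin{IEEEproof}[Proof of Theorem \ref{th:dir}]
Take $N=n^2$, $J=\lceil n^{1/5}\rceil$, $\Sigma=N^{8J+3}$, and ${\cal K}=\X^{n-L}$. The hypotheses of both propositions hold for large $n$. Put $K'=K^{n-L}$ and $S=g(K_{n-L+1}^n)$, and define
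\begin{equation}
\Phi^{(n)}(K^n,x)=\pi_{K',S}(\phi^{(n)}(x)).
\label{eq:cipher}
\end{equation}
The receiver inverts the permutation and applies $\psi^{(n)}$.

Fix $P$ and $\varphi_{\cal A}$. Since $(K',M)$ is a function of $(K_{\le n-L},Z_{\le n})$, stationarity and Proposition \ref{pro:seed} give $d\le\delta_\ell(P)+c_q'n^{-1/4}$. For $n\ge n_0(\kappa,q,R)$,
\begin{equation}
\wp(K'|M;N^4|\Y|)\stackrel{\rm(a)}{\le}\wp(K^n|M;q^LN^4\e^{nR})\stackrel{\rm(b)}{\le}\e^{-\kappa n}.
\label{eq:list}
\end{equation}
In step (a) we append all possible last $L$ symbols to the list. Step (b) uses (\ref{eq:M2}) and $q^LN^4\le\e^{\kappa n}$. Thus $J\xi=O(n^{-4/5})$, and $d/J=O(n^{-1/5})$ because $\delta_\ell(P)\le\log q$. Proposition \ref{pro:perm} with $X=\phi^{(n)}(X^n)$ and Property \ref{pr:G} part b) complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The upper bound follows from Theorem \ref{th:dir} and $\delta_\ell(P)\le\delta_0(P)$. For the lower bound, apply Theorem \ref{th:conv} with $K$ uniform and $Z$ constant. Then $(\RA,R)\notin\AKW(p_{KZ})$ and $\delta^*\ge\log q-R$. The sets ${\cal S}(\delta,\kappa)$ grow as $\kappa$ decreases, and $\gamma>0$ is arbitrary.
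\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:speed} part a)]
Put $\theta=\min\{1/2,\kappa/(2\log q)\}$ and $a=\min\{R/5,\kappa\theta/12\}$. Use (\ref{eq:cipher}) with $L=\lfloor\theta n\rfloor$, $N=\lceil\e^{an}\rceil$, $J=1$, and $\Sigma=N^{11}$. For large $n$, Proposition \ref{pro:perm} applies and (\ref{eq:list}) holds.

We choose $g$ for the given pair by the usual collision argument \cite{BBCM95}. Let $\widetilde K^L$ be a conditionally independent copy of $K^L$ given $(K_{\le0},Z_{\le L})$. By Jensen's inequality,
$$
\log\Sigma-H(g(K^L)|K_{\le0},Z_{\le L})\le\log\bigl(\Sigma\Pr\{g(K^L)=g(\widetilde K^L)\}\bigr).
$$
By (\ref{eq:M1}), $\Pr\{K^L=\widetilde K^L\}\le\e^{-\kappa L}$. For a uniformly random $g$, the argument of the last logarithm therefore has mean at most $1+\Sigma\e^{-\kappa L}$. Hence some $g$ gives $d\le\Sigma\e^{-\kappa L}$ for all $\varphi_{\cal A}$. The leakage is at most $3d+15\xi$, which is exponentially small because $11a<\kappa\theta$.
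\end{IEEEproof}

\appendix

\subsection{Proof of Property \ref{pr:G}}\label{ap:G}

{\it Part a):}
Let $(W,Q)$ be admissible in (\ref{eq:Gamma}), and let $p$ attain $C=C(W)$. If $p_i>0$, the Kuhn--Tucker conditions give $C=D(W_i\|pW)\le\log(1/p_i)$. So $p_i\le\e^{-C}$ for all $i$, and (\ref{eq:gold}) yields $C\le\e^{-C}\delta$. The noiseless channel with $J$ inputs attains equality at $\delta=J\log J$.

{\it Part b):}
Clearly $\Gamma$ is nondecreasing. Erasing the output with probability $1-\alpha$, in both $W$ and $Q$, multiplies the capacity and every divergence by $\alpha$. Hence $\Gamma(\alpha\delta)\ge\alpha\Gamma(\delta)$ for $0\le\alpha\le1$. For $\xi>0$ it follows that
$$
\Gamma(\delta+\xi)-\Gamma(\delta)\le\xi\,\Gamma(\delta+\xi)/(\delta+\xi)\le\xi,
$$
where the last step uses part a).

{\it Part c):}
Let $0<\delta\le2\log2$. For a binary-input channel we denote an input distribution by the probability of the second input. By (\ref{eq:gold}), the constraint in (\ref{eq:Gamma}) then reads $2I(1/2,W)\le\delta$.

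We first show that binary inputs suffice. Take an admissible $(W,Q)$ and an input distribution $p$ with largest mass $p_0<1$. If $p_0\le1/2$, then $I(p,W)\le\delta/2$ by (\ref{eq:gold}), and an admissible binary erasure channel has capacity $\delta/2$. Otherwise put $\lambda=1-p_0<1/2$ and
$$
\overline W=\sum_{i\ne0}\frac{p_i}{\lambda}W_i,\qquad I'=\sum_{i\ne0}\frac{p_i}{\lambda}D(W_i\|\overline W).
$$
Let $W'$ have rows $W_0$ and $\overline W$. The chain rule gives $I(p,W)=I(\lambda,W')+\lambda I'$. Two applications of (\ref{eq:gold}) give
\begin{equation}
2I(1/2,W')+I'\le D(W_0\|Q)+D(\overline W\|Q)+I'
=D(W_0\|Q)+\sum_{i\ne0}\frac{p_i}{\lambda}D(W_i\|Q)\le\delta .
\label{eq:bin}
\end{equation}
Let $H_\lambda=h(\lambda)-I(\lambda,W')$ be the equivocation of the input of $W'$. It is concave in $\lambda$ and $H_0=0$, so $H_\lambda\ge2\lambda H_{1/2}$. By (\ref{eq:bin}) and $\delta\le2\log2$, there is $\alpha\in[0,1]$ with $I'=2\alpha H_{1/2}$. Let $W''$ reveal its input with probability $\alpha$ and act as $W'$ otherwise, with disjoint output alphabets in the two cases. Then
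$$
2I(1/2,W'')=2I(1/2,W')+I'\le\delta,\qquad
I(\lambda,W'')=I(\lambda,W')+\alpha H_\lambda\ge I(p,W).
$$
Thus binary inputs suffice.

We now use the following theorem of Shulman and Feder \cite{SF04}: among all binary-input channels of a given capacity, the Z-channel has the least mutual information under the uniform input. The Z-channel with rows $(1,0)$ and $(1-a,a)$ has
$$
2I(1/2,W)=2h(a/2)-h(a),\qquad C(W)=\log(1+\e^{-h(a)/a}).
$$
As $a$ goes from $0$ to $1$, these increase continuously from $0$ to $2\log2$ and $\log2$, respectively. This proves the formula. As $a\to0$ they are asymptotic to $a\log2$ and $a/\e$. The remaining claim follows from part b).
\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:probe}}\label{ap:probe}

Choose $(W,Q)$ admissible in (\ref{eq:Gamma}) with $C(W)\ge\Gamma(\delta)-\gamma/2$. Let its alphabets be $[J]$ and ${\cal U}$. We may assume that $Q$ is positive on ${\cal U}$. By continuity of capacity, there is an integer $A\ge J^2$ such that the channel with rows $(1-\epsilon)W_i+\epsilon Q$ has capacity at least $\Gamma(\delta)-\gamma$ for all $0\le\epsilon\le J^2/A$. Set $\V={\cal U}^A$, $\nu=Q^A$, and $b=(\min_uQ(u))^{-J}$.

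Given a cipher, fix distinct $x_1,\ldots,x_J\in{\cal D}^{(n)}$. Their ciphertexts are distinct under every key. For a uniformly random map $\chi:\Y\to[A]$, the labels
$$
\chi_i(K^n)=\chi(\Phi^{(n)}(K^n,x_i)),\qquad i\in[J],
$$
therefore fail to be distinct with probability at most $J^2/A$. Fix a map $\chi$ for which the failure probability $\epsilon$, taken over $K^n$, is at most $J^2/A$.

Given $K^n=k$, generate a table $V=(V(1),\ldots,V(A))$ with independent entries. If the labels are distinct, draw $V(\chi_i(k))$ from $W_i$ for each $i$, and draw all other entries from $Q$. If they are not distinct, draw all entries from $Q$. This defines $\Pi$. Each row has divergence $\sum_iD(W_i\|Q)$ or zero from $\nu$, and has density at most $b$ with respect to $\nu$.

Under the plaintext $x_i$, the symbol $V(\chi(C^m))$ has law $(1-\epsilon)W_i+\epsilon Q$. Since $X^n$ is independent of $V$,
$$
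I(C^m;X^n|V)=I(C^m,V;X^n)\ge I(V(\chi(C^m));X^n).
$$
Maximizing over distributions on $\{x_1,\ldots,x_J\}$ proves the claim.
\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:pert}}\label{ap:pert}

Write $H=H(K|Z)$. Choose $R'>R$ with $(\RA,R')\notin\AKW(p_{KZ})$, take $F$ from Theorem \ref{th:oo}, and set
$$
\delta^*=\max\{H-R,\ \min\{H,F\}\}.
$$

{\it Memory:}
Let $H_V$ be the conditional entropy of $V_0$ given the earlier triples and $(K_0,Z_0)$. Then $H(V_0)-H_V\le\E[D(\Pi_0\|\nu)]\le\delta$. The entropy rate of the triples is $H(K,Z)+H_V$, and that of $(Z_t,V_t)$ is at most $H(Z)+H(V_0)$. The equivocation rate of the new pair is the difference of these rates, so it is at least $H-\delta$. Since $H(K_0|Z_0,V_0)\le H$, we get $\delta_0(P)\le\delta$.

{\it Change of measure:}
Put $\tau=(\delta^*-\delta)/4$. Let $P_0$ be the law under which the triples up to time $0$ are unchanged, and the next $r$ triples are independent of them and i.i.d.\ with law $p_{KZ}\times\nu$. Up to time $r$, the true law has density $\Lambda=\prod_{t=1}^r\Pi_t(V_t)/\nu(V_t)$ with respect to $P_0$.

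For $0\le y\le b$ and $0\le\theta\le1$, Taylor's theorem gives $y^{1+\theta}\le y+\theta y\log y+c_b\theta^2$, where $c_b$ depends only on $b$. Successive conditioning yields $\E[\Lambda^\theta]\le(1+\theta\delta+c_b\theta^2)^r$. Taking $\theta$ small, we obtain $\Pr\{\Lambda>\e^{r(\delta+\tau)}\}\le\e^{-c_1r}$ for some $c_1>0$. Thus every event ${\cal E}$ determined by time $r$ satisfies
\begin{equation}
\Pr({\cal E})\le\e^{-c_1r}+\e^{r(\delta+\tau)}P_0({\cal E}).
\label{eq:com}
\end{equation}

{\it Margin:}
Let ${\cal L}$ be a list of at most $\e^{r\rho}$ keys determined by $(K_{\le0},Z_{\le r},V_{\le r})$. The event
$$
K^r\in{\cal L},\qquad p_{K|Z}^r(K^r|Z^r)\le\e^{-r(H-\tau)}
$$
has $P_0$-probability at most $\e^{r(\rho-H+\tau)}$. Under the true law, $(K^r,Z^r)$ is i.i.d., so the second condition fails with probability at most $\e^{-c_2r}$ for some $c_2>0$. By (\ref{eq:com}),
\begin{equation}
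\Pr\{K^r\in{\cal L}\}\le\e^{-c_1r}+\e^{-c_2r}+\e^{r(\rho+\delta+2\tau-H)}.
\label{eq:typ}
\end{equation}
For $\rho=\tau$ this is exponentially small, as needed for (\ref{eq:M1}). If $\delta^*=H-R$, it is also exponentially small for $\rho=R+\tau$, as needed for (\ref{eq:M2}).

Otherwise $\delta^*\le F$. Consider lists of size at most $\e^{r(R+R')/2}$ determined by $\varphi(Z^r,V^r)$. Under $P_0$, condition on $V^r$, and hash $K^r$ at random into $\lfloor\e^{rR'}\rfloor$ values. For large $r$, a key on the list is the only member with its hash value with probability at least $1/2$. Theorem \ref{th:oo} therefore gives $P_0(K^r\in{\cal L})\le10\e^{-rF}$. By (\ref{eq:com}) and $\delta+\tau<F$, the true probability is exponentially small.

All constants depend only on $p_{KZ},\RA,R,\delta,b$. A sufficiently small $\kappa$, depending only on these, therefore satisfies (\ref{eq:M1}) and (\ref{eq:M2}) for every $r\ge1/\kappa$.
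\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:seed}}\label{ap:seed}

By stationarity, the seed has the same deficiency at every position of a sliding window. We choose $g$ so that the deficiencies at almost $L$ consecutive positions add up, and we charge their sum to at most $L$ key symbols. Put
$$
j=\lceil n^{1/2}\rceil,\qquad T=L-j,\qquad\zeta=\exp(-n^{1/3}).
$$

\noindent\underline{\it Choice of $g$:}
A word $u=u_{1-L}\cdots u_0\in\X^L$ is {\it repeat-free} if its subwords of length $j$ at different positions are different. A {\it scenario} consists of the following data:
\begin{itemize}
\item a repeat-free word $u$;
\item for $1\le t\le T$, a function $Q_t(k|\sigma)\in[0,1]$ on $\X\times\X^\ell$, whose values are multiples of $1/(qn)$, with $\sum_kQ_t(k|\sigma)\le1+1/n$ for every $\sigma$;
\item for $j<t\le T$, a function $w_t:[\Sigma]\to[0,\Sigma]$, whose values are multiples of $1/n$, with average at most $1+1/n$.
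\end{itemize}
The logarithm of the number of scenarios is at most
\begin{equation}
L\log q+Tq^{\ell+1}\log(qn+1)+T\Sigma\log(n\Sigma+1)=\exp(O(n^{1/4})).
\label{eq:count}
\end{equation}
Given a scenario and $g$, define functions $\lambda_t$ and $\mu_t$ on $\X^t$ as follows. Put $\mu_0=1$, extend $v\in\X^t$ by $v_i=u_i$ for $i\le0$, and set
\begin{align*}
\lambda_t(v)&=\mu_{t-1}(v^{t-1})\,Q_t(v_t|v_{t-\ell}^{t-1}),\\
\mu_t(v)&=\begin{cases}
\lambda_t(v),&t\le j,\\
\lambda_t(v)\,{\bf 1}\{\lambda_t(v)\le\zeta\}\,w_t(g(v_{t-L+1}^t)),&t>j.
\end{cases}
\end{align*}
We claim that some $g$ satisfies, for all scenarios and all $t\le T$,
\begin{equation}
\sum_v\mu_t(v)\le(1+1/n)^{3t}.
\label{eq:mass}
\end{equation}
The right side is at most $\e^3$.

Choose the values of $g$ independently and uniformly, and fix a scenario. The bound is automatic for $t\le j$. Let $t>j$. Since $t\le L-j$, every window $v_{t-L+1}^t$ begins with the subword $u_{t-L+1}^{t-L+j}$ of $u$. As $u$ is repeat-free, no window at time $t$ equals a window at an earlier time, even for a different $v$. Also, distinct $v\in\X^t$ give distinct windows at time $t$.

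Condition on the values of $g$ at all earlier windows, and suppose that (\ref{eq:mass}) holds at time $t-1$. Then $\lambda_t$ is fixed and has total mass at most $(1+1/n)^{3t-2}$. The sum $\sum_v\mu_t(v)$ has independent terms and mean at most $(1+1/n)^{3t-1}$. The squares of the ranges of its terms add up to at most $\Sigma^2\zeta\e^3$. A violation of (\ref{eq:mass}) requires a deviation of at least $1/n$ from the mean. By Hoeffding's inequality, its probability is at most
$$
\exp\Bigl(-\frac{2}{n^2\Sigma^2\zeta\e^3}\Bigr)=\exp\bigl(-\exp((1-o(1))n^{1/3})\bigr).
$$
By (\ref{eq:count}), a union bound over the scenarios and the first time of violation proves the claim. Fix such a $g$.

\noindent\underline{\it The scenario of a pair:}
Fix $P$. Put $S_t=g(K_{t-L+1}^t)$ and
$$
d=\log\Sigma-H(S_t|K_{\le t-L},Z_{\le t}),
$$
which does not depend on $t$. Take $u=K_{1-L}^0$. Obtain $Q_t(k|\sigma)$ and $w_t(s)$ by rounding up, to the grids above, the quantities
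$$
\Pr\{K_t=k|K_{t-\ell}^{t-1}=\sigma,Z_{t-\ell}^{t+\ell}\}
\quad\mbox{and}\quad
\Sigma\Pr\{S_t=s|K_{\le t-L},Z_{\le t}\}.
$$
Conditional distributions on null events are taken to be uniform. If $u$ is repeat-free, these data form a scenario. Otherwise put $\lambda_t=\mu_t=0$. In both cases the function $\lambda_t$ is determined by $(K_{\le0},Z_{\le t+\ell})$. Because we rounded up,
\begin{equation}
\E[\log Q_t(K_t|K_{t-\ell}^{t-1})]\ge-\overline H-\delta_\ell(P),\qquad\E[\log w_t(S_t)]\ge d.
\label{eq:means}
\end{equation}

Let ${\cal B}$ be the event that $u$ is not repeat-free, or that $\lambda_t(K^t)>\zeta$ for some $j<t\le T$. Take $n$ so large that $j\ge1/\kappa$ and $\max\{L,q^\ell\e^3/\zeta\}\le\e^{\kappa j}$.

If two subwords of $u$ of length $j$ agree, then the later one is determined by their offset and the symbols that precede it. It therefore lies in a list of size $L$ determined by its past. For each position of the later subword, this has probability at most $\e^{-\kappa j}$ by (\ref{eq:M1}).

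By (\ref{eq:mass}), at most $\e^3/\zeta$ words $v$ have $\lambda_t(v)>\zeta$. If $K^t$ is one of them, then $K^{t+\ell}$ lies in a list of size at most $q^\ell\e^3/\zeta$ determined by $(K_{\le0},Z_{\le t+\ell})$. For each $t>j$, this again has probability at most $\e^{-\kappa j}$. Hence $\Pr({\cal B})\le2L\e^{-\kappa j}$.

\noindent\underline{\it Bound on $d$:}
For $v\in\X^T$ set
$$
\rho(v)=\mu_T(v)+\prod_{t=1}^TQ_t(v_t|v_{t-\ell}^{t-1}).
$$
This function is determined by $(K_{\le0},\bZ)$, and its total mass is at most $\e^3+\e<\e^4$. Outside ${\cal B}$, none of the indicators in $\mu_T(K^T)$ vanishes. On ${\cal B}$ we use the second term of $\rho$ and $w_t\le\Sigma$. In both cases,
\begin{equation}
\log\rho(K^T)\ge\sum_{t=1}^T\log Q_t(K_t|K_{t-\ell}^{t-1})+\sum_{t=j+1}^T\log w_t(S_t)-{\bf 1}_{\cal B}\,T\log\Sigma .
\label{eq:rho}
\end{equation}
Therefore
$$
4-T\overline H\stackrel{\rm(a)}{\ge}\E[\log\rho(K^T)]
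\stackrel{\rm(b)}{\ge}-T(\overline H+\delta_\ell(P))+(T-j)d-\Pr({\cal B})\,T\log\Sigma .
$$
Step (a) is (\ref{eq:gibbs}) conditioned on $(K_{\le0},\bZ)$, together with $H(K^T|K_{\le0},\bZ)=T\overline H$. Step (b) combines (\ref{eq:means}) and (\ref{eq:rho}). For $n\ge n_1(\kappa,q)$ we have $\Pr({\cal B})T\log\Sigma\le1$. Since $\delta_\ell(P)\le\log q$,
$$
d\le\delta_\ell(P)+\frac{j\log q+5}{T-j}=\delta_\ell(P)+O(n^{-1/4}).
$$
\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:perm}}\label{ap:perm}

Write $Y=|\Y|$ and $t=N^4Y$. The hypothesis $\Sigma\le\e^N$ implies $J\le N$.

\noindent\underline{\it Choice of the permutations:}
Choose the $\pi_{k,s}$ independently and uniformly. We use two kinds of tests.

A {\it set test} consists of a set ${\cal G}\subseteq\Y$ of size $N^3$ and sets ${\cal T}_x\subseteq\Y$ for $x\in{\cal G}$. A key $k$ is {\it bad} for this test if, for some $s$,
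\begin{equation}
N^{-3}\sum_{x\in{\cal G}}\bigl({\bf 1}\{\pi_{k,s}(x)\in{\cal T}_x\}-|{\cal T}_x|/Y\bigr)>2/N .
\label{eq:set}
\end{equation}
Expose the images $\pi_{k,s}(x)$, $x\in{\cal G}$, one at a time. The conditional law of each is within variational distance $N^3/Y\le1/N$ of uniform. By the Azuma--Hoeffding inequality and a union bound over $s$, the key is bad with probability at most $\Sigma\e^{-2N}$.

A {\it product test} consists of distinct $x_1,\ldots,x_J\in\Y$ and functions $w_1,\ldots,w_J:\Y\to[0,N^4]$, each with values that are multiples of $1/N$ and with average at most $1+3/N$. A key $k$ is bad for this test if
\begin{equation}
\frac1\Sigma\sum_s\prod_{i=1}^Jw_i(\pi_{k,s}(x_i))>\e^{5J/N}.
\label{eq:prod}
\end{equation}
The $\Sigma$ products are independent and lie in $[0,N^{4J}]$. Each has mean at most
$$
\Bigl[(1+3/N)\frac{Y}{Y-J}\Bigr]^J\le\e^{4J/N}\le\e^{5J/N}-1/N .
$$
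By Hoeffding's inequality, the key is bad with probability at most $\exp(-2\Sigma N^{-8J-2})=\e^{-2N}$.

Different keys are bad independently. So a given test has $t$ or more bad keys with probability at most $(|{\cal K}|\Sigma\e^{-2N})^t\le\e^{-Nt}$. The number of tests is at most
$$
(Y2^Y)^{N^3}+\bigl(Y(N^5+1)^Y\bigr)^J\le\e^{2YN^3}+\e^{YN^3}\le\e^t .
$$
We can therefore fix permutations for which every test has fewer than $t$ bad keys.

Now fix $(K',S,M)$, and put $\wp=\wp(K'|M;t)$. Whenever a test is chosen as a function of $M$, the key $K'$ is bad for it with probability at most $\wp$. Let $P_x$ be the law of $(\pi_{K',S}(x),M)$, and put $U(c,a)=\Pr\{M=a\}/Y$. We discard values of $M$ of probability zero.

\noindent\underline{\it Most plaintexts leak little:}
Fewer than $N^3$ elements $x$ satisfy $\|P_x-U\|>\wp+2/N$. To see this, let ${\cal G}$ be any set of size $N^3$. For $M=a$, take the set test with ${\cal T}_x=\{c:P_x(c,a)>U(c,a)\}$. The expectation of the left side of (\ref{eq:set}) at $(k,s)=(K',S)$ is the average of $\|P_x-U\|$ over ${\cal G}$. This expectation is at most $\wp+2/N$, which proves the claim.

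Let ${\cal E}$ be a set of exactly $N^3$ elements that contains all these $x$. Define
$$
P_*=(1-1/N)U+N^{-4}\sum_{x\in{\cal E}}P_x,\qquad D_x=D(P_x\|P_*).
$$
Since $P_x\le YU$,
$$
D(P_x\|U)\le\sum_{P_x>U}\Bigl[(P_x-U)\log\frac{P_x}{U}+U\log\frac{P_x}{U}\Bigr]\le(1+\log Y)\|P_x-U\|.
$$
Hence
\begin{equation}
D_x\le D(P_x\|U)+2/N\le4\xi\qquad\mbox{for }x\notin{\cal E}.
\label{eq:light}
\end{equation}

\noindent\underline{\it The remaining plaintexts share the deficiency:}
Let $x_1,\ldots,x_J$ be the elements of ${\cal E}$ with the largest $D_x$. Obtain $w_{i,a}(c)$ by rounding $P_{x_i}(c,a)/P_*(c,a)$ up to a multiple of $1/N$. The bound $P_*\ge N^{-4}P_{x_i}$ gives $w_{i,a}\le N^4$. The bound $P_*\ge(1-1/N)U$ shows that $w_{i,a}$ has average at most $(1-1/N)^{-1}+1/N\le1+3/N$. Thus each $a$ defines a product test, and
\begin{align}
\sum_{i=1}^JD_{x_i}
&\le\E\Bigl[\log\prod_{i=1}^Jw_{i,M}(\pi_{K',S}(x_i))\Bigr]\notag\\
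&\stackrel{\rm(a)}{\le}d+\E\Bigl[\log\frac1\Sigma\sum_s\prod_{i=1}^Jw_{i,M}(\pi_{K',s}(x_i))\Bigr]\notag\\
&\stackrel{\rm(b)}{\le}d+5J/N+4J\wp\log N\ \le\ d+5J\xi .
\label{eq:share}
\end{align}
Step (a) is (\ref{eq:gibbs}) for $S$, conditioned on $(K',M)$. In step (b), the average over $s$ is at most $\e^{5J/N}$ unless $K'$ is bad in the sense of (\ref{eq:prod}), and it is always at most $N^{4J}$.

\noindent\underline{\it Bound on the leakage:}
Put $\epsilon=d/J+5\xi$. By (\ref{eq:light}), (\ref{eq:share}), and the choice of the $x_i$, we have $D_x\le\epsilon$ for every $x\notin\{x_1,\ldots,x_J\}$. Let $X'=X$ if $X\in\{x_1,\ldots,x_J\}$, and let $X'$ be a new symbol otherwise. Put $C=\pi_{K',S}(X)$.

The channel from $X'$ to $(C,M)$ has the rows $P_{x_i}$ and at most one more row, which is a mixture of the other $P_x$. By (\ref{eq:share}) and convexity, its total divergence from $P_*$ is at most $d+5J\xi+\epsilon$. By (\ref{eq:gold}), $I(X;C,M|X')\le\epsilon$. Since $X$ is independent of $M$,
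\begin{align*}
I(C;X|M)&=I(X';C,M)+I(X;C,M|X')\\
&\le\Gamma(d+5J\xi+\epsilon)+\epsilon
\ \stackrel{\rm(a)}{\le}\ \Gamma(d)+2d/J+15J\xi .
\end{align*}
Step (a) uses Property \ref{pr:G} part b).
\hfill\IEEEQED

\end{document}
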